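# Attracting saddle points of a trust region method for nonconvex multiobjective optimization

Claude

*Autonomous unpublished manuscript*

**Abstract** The trust region algorithm of Carrizo, Lotito and Maciel (Math Program 159:339–369, 2016) uses exact Hessians and obtains descent directions by adding linear constraints to its subproblem. We ask whether a random starting point keeps it away from saddle points. The question is studied locally, with subproblems solved globally, at nondegenerate saddle points: the Jacobian has corank one, the multipliers are positive and the reduced Hessian is nonsingular. Such a point is called a trap if the starting points attracted to nearby critical points have positive upper density there. It is proved that problems with $m$ objectives and $n$ variables can have traps if and only if $m\ge3$ and $n\ge m+2$. When $m$ is unrestricted, a signature of the reduced Hessian of a saddle occurs at some trap if and only if it has at least two positive eigenvalues. The traps constructed have quadratic objectives, survive $C^2$-small perturbations, and attract sets of density arbitrarily close to one. Replacing the Hessians in the subproblem by their positive semidefinite parts removes all traps.

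**Keywords** Multiobjective optimization · Trust region · Saddle point · Basin of attraction

**Mathematics Subject Classification** 90C29 · 90C26 · 65K05

## 1 Introduction

Consider the problem

$$\min_{x\in\mathbb R^n}F(x),\qquad F=(f_1,\dots,f_m)^T\in C^2(\mathbb R^n,\mathbb R^m),$$

in the Pareto sense and without convexity. The Newton step of Fliege, Graña Drummond and Svaiter [4] minimizes the largest of the quadratic models of the objectives. With indefinite Hessians it need not be a descent direction. Carrizo, Lotito and Maciel [2] therefore include the linear models in the maximum and impose a trust region. Their global analysis concerns critical points, their conclusions speak of weak Pareto points, and their experiments use random starting points. One would like random starting points to close the gap between the two notions.

There are good reasons to expect this. The scalar trust region method with exact Hessians and exact subproblem solutions does not converge to strict saddle points [3]. Gradient descent avoids them from almost every starting point, with small constant steps [7] and with a suitable line search [9]. The smooth counterexamples in [9, 11] use an exceptional step size, which collapses a distant open set onto the stable manifold. Rieussec and Bastin [10] drive a trust region method to a saddle, but with an artificial model Hessian built from the location of that saddle. For several objectives, the Newton-type and cubic regularization methods of [5, 6] are shown to approach critical points, and local optimality is obtained under convexity assumptions. We know of no earlier study of saddle points for the algorithm of [2].

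In this work it is shown that the expectation is wrong. There are three quadratic objectives on $\mathbb R^5$ for which the algorithm converges linearly to nondegenerate saddle points from an open set of starting points. Every iteration is very successful, and the same happens for all nearby problems. We also determine exactly for which pairs $(m,n)$, and for which signatures, a nondegenerate saddle can attract a set of positive density. With two objectives it cannot.

The cause lies in the added constraints. Near a critical point they make the algorithm switch between several linear iterations. Each of these repels from the saddle, but their product may attract. This effect is familiar in switched systems [8]. Here, however, the Hessians dictate both the linear maps and the switching rule, and this is the source of the thresholds.

Section 2 recalls the algorithm and defines traps, and Section 3 studies the subproblem near a critical point. Section 4 treats the cases without traps. Section 5 gives a sufficient condition for a trap, which Section 6 uses to complete the classification. Conclusions are drawn in Section 7.

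## 2 The algorithm and its saddle points

Write $[t]_+=\max\{t,0\}$ and $\mathbf 1=(1,\dots,1)^T$. For a symmetric operator $B$, parentheses denote its quadratic form, $B(d)=\langle Bd,d\rangle$. Let $q_x^j(s)=\nabla f_j(x)^Ts+\frac12s^T\nabla^2f_j(x)s$.

The subproblem of [2] minimizes $t$ subject to $q_x^j(s)\le t$ and $\nabla f_j(x)^Ts\le t$ for all $j$, and to $\|s\|\le\Delta$. Equivalently,

$$\theta(x,\Delta)=\min_{\|s\|\le\Delta}\varphi_x(s),\qquad \varphi_x(s)=\max_j\Big\{\nabla f_j(x)^Ts+\tfrac12\big[s^T\nabla^2f_j(x)s\big]_+\Big\}.\tag{1}$$

A point $x$ is *critical* if some convex combination of the gradients $\nabla f_j(x)$ vanishes. This holds exactly when $\theta(x,\Delta)=0$ [2, Lemma 1]. We take the stopping tolerance to be zero.

**Algorithm 1** [2] Choose $x_0$, $\Delta_0>0$, $0<\eta_1<\eta_2<1$ and $0<\gamma_1<\gamma_2<1$. For $k=0,1,\dots$:

1. Compute a global solution $s_k$ of (1) at $(x_k,\Delta_k)$. Stop if $\theta(x_k,\Delta_k)=0$.
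2. Set $\rho_k=\min_j\big(f_j(x_k+s_k)-f_j(x_k)\big)/q^j_{x_k}(s_k)$.
3. Set $x_{k+1}=x_k+s_k$ if $\rho_k\ge\eta_1$, and $x_{k+1}=x_k$ otherwise.
4. If $\rho_k\ge\eta_2$, the iteration is *very successful*; choose $\Delta_{k+1}\ge\Delta_k$. If $\eta_1\le\rho_k<\eta_2$, choose $\Delta_{k+1}\in(\gamma_2\Delta_k,\Delta_k]$. Otherwise choose $\Delta_{k+1}\in[\gamma_1\Delta_k,\gamma_2\Delta_k]$.

A *run* is a sequence generated with any admissible choices. If the algorithm stops, the run is continued as a constant sequence. The parameters, including $\Delta_0$, are arbitrary and fixed from now on. Every predicted reduction satisfies

$$-q^j_{x_k}(s_k)\ge|\theta(x_k,\Delta_k)|,\tag{2}$$

and $F$ is nonincreasing along a run.

Let $x^*$ be critical. Suppose that the Jacobian $\nabla F(x^*)$ has rank $m-1$, and that the multiplier $\lambda^*$ defined by $\nabla F(x^*)^T\lambda^*=0$, $\mathbf 1^T\lambda^*=1$ is positive. On $K=\ker\nabla F(x^*)$ define

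$$A_j(d)=\lambda_j^*\,d^T\nabla^2f_j(x^*)d,\qquad H=\sum_{j=1}^mA_j,\qquad P(d)=\sum_{j=1}^m[A_j(d)]_+ .$$

The form $H$ is the generalized Hessian of Smale [12]. We call $x^*$ *nondegenerate* if, in addition, $H$ is nonsingular. Its *signature* $(n_+,n_-)$ counts the positive and negative eigenvalues of $H$, so $n_++n_-=n-m+1$. A *saddle* will always be a nondegenerate critical point with $n_-\ge1$.

A saddle is not locally weakly Pareto optimal. Indeed, let $H(d)<0$. The range of $\nabla F(x^*)$ is $(\lambda^*)^\perp$, so there is $w$ with $\nabla f_j(x^*)^Tw+\frac12d^T\nabla^2f_j(x^*)d=\frac12H(d)$ for all $j$. Then $F(x^*+td+t^2w)<F(x^*)$ for small $t\neq0$.

Saddles are not isolated when $m\ge2$, so attraction must refer to a neighborhood.

**Definition 1** Let $\mathcal B(U)$ be the set of starting points from which some run has a critical accumulation point in $U$. A saddle $x^*$ is a *trap* if, for every neighborhood $U$ of $x^*$, the set $\mathcal B(U)$ has positive upper density at $x^*$:

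$$\limsup_{r\to0}\frac{\operatorname{vol}\{x\in\mathcal B(U):\|x-x^*\|\le r\}}{\operatorname{vol}\{x:\|x-x^*\|\le r\}}>0 .$$

Here vol is Lebesgue outer measure. The lower density is defined with $\liminf$.

## 3 The subproblem near a critical point

Let $x^*$ be nondegenerate. The map $(w,t)\mapsto\nabla F(x)w-t\mathbf 1$ from $K^\perp\times\mathbb R$ to $\mathbb R^m$ is invertible at $x^*$, hence near $x^*$. By transposition, there is a unique $\lambda(x)$ with $\mathbf 1^T\lambda(x)=1$ and $\nabla F(x)^T\lambda(x)\in K$. It is positive and of class $C^1$ near $x^*$. Put

$$v(x)=H^{-1}\nabla F(x)^T\lambda(x)\in K .$$

The gradients at $x^*$ are orthogonal to $K$, so differentiation gives $Dv(x^*)d=d$ for $d\in K$. Near $x^*$ the critical set is $\Sigma=\{x:v(x)=0\}$. It is a $C^1$ manifold whose tangent space at $x^*$ is complementary to $K$.

The same formulas, with the same $K$ and $H$, define $v_G$ for every $G$ that is $C^2$-close to $F$. Closeness always refers to a fixed ball around $x^*$. By continuity, the zeros of $v_G$ near $x^*$ are nondegenerate critical points of $G$ with signature $(n_+,n_-)$.

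We say that $P$ is *definite* if $P(d)>0$ for all $d\ne0$. The next lemma shows that (1), after rescaling, becomes the minimization over $K$ of

$$\psi_v(d)=\langle Hv,d\rangle+\tfrac12P(d).$$

**Lemma 1** *Let $x_i\to x^*$, and let $r_i>0$ satisfy $v(x_i)/r_i\to v\ne0$.*

(a) *For each $d\in K$ there are vectors $s_i$ with $s_i/r_i\to d$ and $\varphi_{x_i}(s_i)/r_i^2\to\psi_v(d)$.*

(b) *Suppose that $P$ is definite and that $s_i$ solves (1) at $x_i$ with a radius at least $\Delta_0$. Then $s_i/r_i$ is bounded, and the iteration is very successful for large $i$. If $s_i/r_i\to d$ along a subsequence, then $d$ minimizes $\psi_v$ on $K$, and $v(x_i+s_i)/r_i\to v+d$ along it.*

*Both statements remain true, with the same $\psi_v$, if the objective used at $x_i$ is $G_i$, where $G_i\to F$ in $C^2$ and $v(\cdot)$ is replaced by $v_{G_i}$.*

*Proof* (a) Note that $r_i\to0$. Define $(w_i,t_i)\in K^\perp\times\mathbb R$ by

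$$\nabla f_j(x_i)^T(r_id+w_i)+\tfrac12r_i^2\big[d^T\nabla^2f_j(x^*)d\big]_+=t_i,\qquad j=1,\dots,m.$$

Since $\nabla F(x_i)d\to0$, we have $w_i=o(r_i)$. Summing the equations with weights $\lambda_j(x_i)$ eliminates $w_i$ and gives $t_i/r_i^2\to\psi_v(d)$. For $s_i=r_id+w_i$ we obtain $\varphi_{x_i}(s_i)=t_i+o(r_i^2)$.

(b) A maximum dominates a weighted mean, so

$$0>\varphi_{x_i}(s_i)\ge\langle Hv(x_i),s_i\rangle+\tfrac12\sum_j\lambda_j(x_i)\big[s_i^T\nabla^2f_j(x_i)s_i\big]_+ .\tag{3}$$

Any accumulation point $e$ of $s_i/\|s_i\|$ satisfies $\nabla F(x^*)e\le0$. Since $\lambda^*>0$, this forces $e\in K$. By definiteness, the sum in (3) is at least $c\|s_i\|^2$ for some $c>0$ and all large $i$. Hence $s_i=O(r_i)$, and every limit $d$ of $s_i/r_i$ lies in $K$.

By (a), $\limsup\varphi_{x_i}(s_i)/r_i^2\le\min\psi_v<0$. Passing to the limit in (3) shows that $d$ is a minimizer. By (2), the predicted reductions are at least a positive multiple of $r_i^2$, while the Taylor errors are $o(r_i^2)$. Thus the ratios tend to one. Finally, $v(x_i+s_i)=v(x_i)+Dv(x^*)s_i+o(r_i)$.

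The argument uses only that the multipliers, gradients, Hessians and $Dv$, evaluated at points tending to $x^*$, converge to their values for $F$ at $x^*$. This also holds for $G_i$. □

When $P$ is definite, $\nu(v)=\max\{\langle Hv,e\rangle:P(e)\le1\}$ is a norm on $K$. Minimizing first along rays gives

$$\min\psi_v=-\tfrac12\nu(v)^2,\tag{4}$$

and the minimizers are the vectors $-\nu(v)e$ with $e$ attaining this maximum.

We next bound the decrease that a run can achieve if it is to approach $\Sigma$.

**Lemma 2** *There is a neighborhood $U$ of $x^*$ such that, as $x\to x^*$,*

$$\sup_{z\in\Sigma\cap U}\ \min_j\big(f_j(x)-f_j(z)\big)\le\tfrac12H(v(x))+o(\|v(x)\|^2).$$

*Proof* Let $\pi y=y-(y^T\lambda^*)\mathbf 1$ be the projection onto $(\lambda^*)^\perp$ along $\mathbf 1$. The differential of $\pi\circ F$ at $x^*$ maps the tangent space of $\Sigma$ bijectively onto $(\lambda^*)^\perp$. So $\pi\circ F|_\Sigma$ has a local $C^1$ inverse $\zeta$, defined on a ball $D$. On the convex set $\pi^{-1}(D)$ define a function $h$ by

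$$y=F(\zeta(\pi y))+h(y)\mathbf 1 .$$

Differentiate this identity and multiply by $\lambda(z)^T$, where $z=\zeta(\pi y)$. Since $\lambda(z)^T\nabla F(z)=0$, we get $\nabla h(y)=\lambda(\zeta(\pi y))$. Thus $h$ is $C^2$ and its gradient lies in the unit simplex.

Near $x^*$, the $C^2$ function $\Gamma=h\circ F$ and its gradient vanish on $\Sigma$. For $x$ and $z\in\Sigma$ near $x^*$, the mean value theorem for $h$ gives

$$\Gamma(x)=h(F(x))-h(F(z))\ge\min_j\big(f_j(x)-f_j(z)\big).$$

The Hessian of $\Gamma$ at $x^*$ restricts to $H$ on $K$. Write $x=z'+d$ with $z'\in\Sigma$ near $x^*$ and $d\in K$. Then $\Gamma(x)=\frac12H(d)+o(\|d\|^2)$ and $v(x)=d+o(\|d\|)$. □

## 4 The cases without traps

**Lemma 3** *Let $x^*$ be a saddle with $P$ definite, and suppose that $m\le2$ or $n_+\le1$. Then there is an $H$-orthogonal splitting $K=X\oplus Y$, with $Y\neq\{0\}$ and $H$ negative definite on $Y$, such that every minimizer $d$ of every $\psi_v$ satisfies*

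$$H(v_Y+d_Y)\le H(v_Y).$$

*Proof* Since $H(d_Y)\le0$, it suffices to obtain $\langle Hv_Y,d_Y\rangle\le0$. The case $m=1$ does not occur, because then $P=[H]_+$ is not definite. If $n_+=0$, take $Y=K$ and use $\psi_v(d)\le0$.

Let $m=2$. Yuan's lemma [13] states that if the maximum of two quadratic forms is nonnegative everywhere, then some convex combination of them is positive semidefinite. Apply it to $A_1-\varepsilon I$ and $A_2-\varepsilon I$ with $\varepsilon>0$ small. It follows that a combination of $A_1$ and $A_2$ is positive definite, so both forms are diagonal in a common basis. Let $Y$ be spanned by the basis vectors on which $H$ is negative, and $X$ by the others. Then $P(d_X-d_Y)=P(d)$, and $\psi_v(d)\le\psi_v(d_X-d_Y)$ is the required inequality.

Let $n_+=1$, and let $u$ minimize $\nu$ on $\{v:H(v)=1\}$. Take $X=\mathbb Ru$, and let $Y$ be its $H$-orthogonal complement. For $y\in Y$ and small $t$,

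$$\nu(u+ty)\ge\nu(u)\sqrt{1+t^2H(y)}=\nu(u)-O(t^2).$$

The left side is convex in $t$, so it is minimal at $t=0$. By homogeneity, $\nu(v)\ge\nu(v_X)$ for every $v$. Writing $d=-\nu(v)e$ as after (4), we find

$$\langle Hv_Y,e\rangle=\nu(v)-\langle Hv_X,e\rangle\ge\nu(v)-\nu(v_X)\ge0 .$$

Hence $\langle Hv_Y,d_Y\rangle=\langle Hv_Y,d\rangle\le0$. □

**Theorem 1** *Let $x^*$ be a saddle with $m\le2$ or $n_+\le1$. There are a neighborhood $U$ of $x^*$ and a proper subspace $X$ of $K$ such that*

$$\operatorname{dist}(v(x),X)=o(\|v(x)\|)\qquad\text{as }x\to x^*\text{ in }\mathcal B(U)\setminus\Sigma.\tag{5}$$

*In particular, $\mathcal B(U)$ has density zero at $x^*$, and $x^*$ is not a trap.*

*Proof* Take $U$ from Lemma 2. If $P$ is definite, take $X$ from Lemma 3. Otherwise put

$$X=\{v:\langle Hv,e\rangle=0\text{ whenever }P(e)=0\}.$$

Suppose that (5) fails. Then there are noncritical points $x_i\to x^*$ with $v(x_i)/r_i\to v_0\notin X$, where $r_i=\|v(x_i)\|$, and runs from $x_i$ with critical accumulation points $z_i\in U$.

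*Case 1: $P$ is not definite.* Then $\inf\psi_{v_0}=-\infty$. The run from $x_i$ accepts some step. Let $\hat\Delta_i$ be the radius at its first accepted step.

Fix $R>1/\gamma_1$. Lemma 1(a), with a short vector $d$, gives $c>0$ such that $\theta(x_i,\Delta)\le-cr_i^2$ for all $\Delta\ge r_i$ and large $i$. For $\Delta\in[r_i,Rr_i]$ the Taylor errors are uniformly $o(r_i^2)$, so the step is accepted. A rejection multiplies the radius by at least $\gamma_1$. Hence $\hat\Delta_i\ge\gamma_1Rr_i$ for large $i$.

Since $R$ is arbitrary, $\hat\Delta_i/r_i\to\infty$, and Lemma 1(a) yields $\theta(x_i,\hat\Delta_i)/r_i^2\to-\infty$. By (2) and monotonicity, $f_j(x_i)-f_j(z_i)\ge\eta_1|\theta(x_i,\hat\Delta_i)|$ for all $j$. This contradicts Lemma 2.

*Case 2: $P$ is definite.* Let $x_{i,k}$ be the $k$-th iterate of the $i$-th run. Apply Lemma 1(b) inductively and pass to a diagonal subsequence. For each $k$ we obtain $x_{i,k}\to x^*$ and $v(x_{i,k})/r_i\to v_k$, where $d_k=v_{k+1}-v_k$ minimizes $\psi_{v_k}$. The induction continues because very successful iterations do not reduce the radius, and because Lemma 3 gives

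$$H((v_k)_Y)\le H((v_0)_Y)<0 .$$

This inequality also keeps $\nu(v_k)$ bounded away from zero. Since $H\le P$, (4) implies

$$H(v_{k+1})\le H(v_k)+2\psi_{v_k}(d_k)=H(v_k)-\nu(v_k)^2 .$$

Thus $H(v_k)<0$ for some $k$. But $F(x_{i,k})\ge F(z_i)$, so Lemma 2 gives $H(v_k)\ge0$. This contradiction proves (5).

Finally, $Dv(x^*)\xi\notin X$ for all $\xi$ outside a proper subspace of $\mathbb R^n$. On a compact set of such $\xi$, (5) gives $x^*+r\xi\notin\mathcal B(U)$ for all sufficiently small $r$, uniformly in $\xi$. The density is therefore zero. □

A small change in the subproblem extends this conclusion to every saddle. For a symmetric matrix $B$, let $B^+$ be obtained by replacing its negative eigenvalues by zero.

**Theorem 2** *Replace $[s^T\nabla^2f_j(x)s]_+$ in (1) by $s^T(\nabla^2f_j(x))^+s$, and leave the rest of Algorithm 1 unchanged. Then the conclusion of Theorem 1 holds at every saddle, for all $m$ and $n$.*

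*Proof* Apart from Lemma 3, the preceding arguments use only three properties of the curvature term. It is continuous in the Hessian and in $s$, it is even and homogeneous of degree two in $s$, and it is at least $[s^T\nabla^2f_j(x)s]_+$. The new term has all three.

The corresponding function $P(d)=\sum_j\lambda_j^*d^T(\nabla^2f_j(x^*))^+d$ is a quadratic form. If it is definite, then $P$ and $H$ are diagonal in a common basis, and the argument for $m=2$ proves Lemma 3. □

*Remark 1* The modified subproblem is convex, produces descent directions, and agrees with (1) for convex objectives. Modifying the Hessians is a standard device; see [5] for the multiobjective case.

## 5 Stable cycles and local convergence to saddle points

**Definition 2** A *stable cycle* for $A_1,\dots,A_m$ is a sequence of nonzero vectors $v_0,\dots,v_T\in K$, with $v_T=\omega v_0$ and $0<\omega<1$, whose steps $d_k=v_{k+1}-v_k$ have the following properties.

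(i) $A_j(d_k)\ne0$ for every $k$ and every form $A_j$ that is not identically zero.

(ii) The sum $S_k$ of those $A_j$ with $A_j(d_k)>0$ is positive definite, and $S_kd_k=-Hv_k$.

(iii) With $M_k=I-S_k^{-1}H$, the number $\omega$ is a simple eigenvalue of $M=M_{T-1}\cdots M_0$, and all other eigenvalues have smaller modulus.

At a saddle, each factor $M_k$ has $n_-$ eigenvalues greater than one. Condition (iii) asks that the product contract nevertheless.

**Theorem 3** *Suppose that the forms of a saddle $x^*$ have a stable cycle. There are an open cone $\mathcal C=-\mathcal C\subset K$ containing $v_0$ and a constant $C$ with the following properties.*

(a) *Let $G$ be sufficiently $C^2$-close to $F$, let $x_0$ be sufficiently close to $x^*$, and let $v_G(x_0)\in\mathcal C$. Then every run for $G$ from $x_0$ has only very successful iterations, has length at most $C\|v_G(x_0)\|$, and converges R-linearly to a saddle of $G$.*

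(b) *Let $\sigma>0$ be the fraction of the unit ball of $\mathbb R^n$ on which $Dv(x^*)\xi\in\mathcal C$, and let $0<\sigma'<\sigma$. Every $G$ sufficiently close to $F$ has a trap near $x^*$, of the same signature, at which the starting points in (a) have lower density greater than $\sigma'$. For $G=F$, the point $x^*$ is such a trap.*

*Proof* We have $P\ge S_k$ everywhere, so $P$ is definite. By (i), equality holds near $d_k$. For $v$ near $v_k$, the unique minimizer of $\langle Hv,d\rangle+\frac12S_k(d)$ is near $d_k$, and it is therefore also the unique minimizer of $\psi_v$. So the limiting step sends $v$ to $M_kv$. The same is true for all nonzero multiples of such $v$.

Write $K=\mathbb Rv_0\oplus Z$ with $Z$ invariant under $M$. Choose a norm $|\cdot|$ on $Z$ and $\omega'<\omega$ such that $|Mz|\le\omega'|z|$. Put

$$\mathcal C=\{tv_0+z:|z|<\varepsilon|t|\},$$

with $\varepsilon$ so small that every nonzero vector in the closure of $\mathcal C$ follows the maps $M_0,\dots,M_{T-1}$ for $T$ steps.

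Let $(G,x_0)\to(F,x^*)$ with $v_G(x_0)\in\mathcal C$, and allow any initial radius at least $\Delta_0$. Then the first $T$ iterations are eventually very successful, their steps are $O(\|v_G(x_0)\|)$, and

$$v_G(x_T)=Mv_G(x_0)+o(\|v_G(x_0)\|).$$

Indeed, any sequence violating one of these assertions has a subsequence along which $v_G(x_0)/\|v_G(x_0)\|$ converges. Applying Lemma 1(b) $T$ times to it gives a contradiction.

Write $v_G(x_k)=t_kv_0+z_k$. Since $\omega'<\omega<1$, there is a ball $V$ around $x^*$ such that, for $G$ close to $F$ and $x_0\in V$ with $v_G(x_0)\in\mathcal C$,

$$v_G(x_T)\in\mathcal C,\qquad |t_T|\le\tfrac{1+\omega}2|t_0|,\qquad\sum_{k<T}\|s_k\|\le C'|t_0|.$$

The radius has not decreased, so these estimates can be repeated while the run stays in $V$. They bound its total length by $2C'|t_0|/(1-\omega)$. For $(G,x_0)$ close enough to $(F,x^*)$, the run therefore never leaves $V$. It converges R-linearly to a zero of $v_G$ near $x^*$, which is a saddle. This proves (a).

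For (b), note that $v_G$ is $C^1$-close to the submersion $v$, so it has a zero $x_G$ with $x_G\to x^*$ as $G\to F$. Take $x_F=x^*$. If $Dv_G(x_G)\xi\in\mathcal C$, then $v_G(x_G+r\xi)\in\mathcal C$ for small $r>0$. By Fatou's lemma, the lower density of $\{x:v_G(x)\in\mathcal C\}$ at $x_G$ is at least the fraction of such $\xi$ in the unit ball. By Fatou's lemma again, this fraction exceeds $\sigma'$ for $G$ close to $F$. The length bound in (a) shows that the limit of the run tends to $x_G$ as $x_0\to x_G$. Hence $x_G$ is a trap. □

*Remark 2* The choice of $\mathcal C$ does not involve the Euclidean structure of $K$. If every $A_j$ is replaced by $A_j\circ L$ with $L$ invertible, then the vectors $L^{-1}v_k$ form a stable cycle and the cone $L^{-1}\mathcal C$ may be used.

## 6 Construction of traps

Both constructions use the same device. Given positive definite forms $B_1,\dots,B_{m-1}$, set $B_0=0$, $B_m=H$ and $A_j=B_j-B_{j-1}$. Then $\sum_jA_j=H$. If

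$$B_1(d)<\dots<B_l(d)>B_{l+1}(d)>\dots>B_m(d),\tag{6}$$

then no $A_j(d)$ vanishes, and the forms that are positive at $d$ add up to $B_l$.

**Lemma 4** *If $n_+>n_-\ge1$, there are three forms with a stable cycle whose sum has signature $(n_+,n_-)$.*

*Proof* We begin with signature $(2,1)$. In coordinates $(a,b,c)$ let

$$\begin{aligned}B_1&=(a/2+c)^2+64b^2+c^2,\\ B_2&=a^2+48b^2+2(c+b/24)^2,\\ H&=a^2+32b^2-c^2,\end{aligned}\tag{7}$$

and

$$v_0=(0,12,1),\quad v_1=(-2,6,2),\quad v_2=(10,3,0),\quad v_3=\tfrac1{12}v_0 .$$

The forms take the following values at the steps.

| $k$ | $d_k$ | $B_1(d_k)$ | $B_2(d_k)$ | $H(d_k)$ |
|---|---|---|---|---|
| 0 | $(-2,-6,1)$ | $2305$ | $1733+\frac18$ | $1155$ |
| 1 | $(12,-3,-2)$ | $596$ | $585+\frac1{32}$ | $428$ |
| 2 | $(-10,-2,\frac1{12})$ | $280+\frac{13}{72}$ | $292$ | $228-\frac1{144}$ |

By (6), $S_0=S_1=B_1$ and $S_2=B_2$. Moreover,

$$B_1d_0=(0,-384,1),\qquad B_1d_1=(2,-192,2),\qquad B_2d_2=(-10,-96,0),$$

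and these vectors are $-Hv_0$, $-Hv_1$ and $-Hv_2$. Thus (i) and (ii) hold.

The map $M_0=M_1$ is $(a,b,c)\mapsto(-7a-2c,\ b/2,\ 2a+2c)$. Its square sends $(0,0,1)$ to $(10,0,0)$. Both $B_2$ and $H$ equal $a^2$ plus a form in $(b,c)$, so $M_2$ annihilates $(1,0,0)$ and takes values in the plane $a=0$. That plane is spanned by $v_0$ and $(0,0,1)$, which $M$ sends to $v_0/12$ and $0$. The eigenvalues of $M$ are therefore $\frac1{12},0,0$, and (iii) holds.

For the general case, take the direct sum of this example with $n_--1$ copies of the restriction of (7) to $b=0$. Add $n_+-n_--1$ lines on which $B_1=B_2=H>0$. The cycle is unchanged. On each new line $M=0$, and on each new plane

$$M=\begin{pmatrix}0&0\\0&3/2\end{pmatrix}\begin{pmatrix}-7&-2\\2&2\end{pmatrix}^2=\begin{pmatrix}0&0\\-15&0\end{pmatrix}.$$

All the new eigenvalues are zero. □

*Example 1* With the forms (7), consider on $\mathbb R^2\times\mathbb R^3$ the objectives

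$$f_1=u_1+B_1(v),\qquad f_2=u_2+B_2(v)-B_1(v),\qquad f_3=-u_1-u_2+H(v)-B_2(v).$$

The critical points are the points $(u,0)$, and all are saddles. While the trust region is inactive, eliminating the step in $u$ reduces (1) exactly to the minimization of $\psi_v$. Starting from $v=t(0,12,1)$ with $t$ small, the algorithm thus divides $v$ by 12 every three iterations, and all its ratios equal one.

With more objectives, two positive directions suffice against any number of negative ones. The last part of the next proof is a deadbeat control argument, in the spirit of pole assignment by periodic feedback [1].

**Lemma 5** *If $n_+\ge2$ and $n_-\ge1$, there are $3(n_++n_-)-1$ forms with a stable cycle whose sum has signature $(n_+,n_-)$.*

*Proof* Let $K=\mathbb R^2\oplus Z$ and $H(\xi,z)=\|\xi\|^2+J(z)$, where $J$ has signature $(n_+-2,n_-)$. Put $N=3(\dim K-1)$.

*A long cycle in the plane.* Let

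$$v_k=(100^{N-k},10^{N-k})\quad(0\le k\le N),\qquad v_{N+1}=\tfrac12(1,10^{-N})=\omega v_0,$$

where $\omega=100^{-N}/2$. Let $\beta=\operatorname{diag}(100/99,10/9)$. For $k<N$ we have $\beta d_k=-v_k$, and $d_k$ is a multiple of $(0.99,\,0.9t)$ with $t=10^{k-N}\le0.1$.

The last step is $d_N=-(\frac12,\,1-\frac1210^{-N})$. Put $\kappa=-\langle v_N,d_N\rangle\ge1.45$ and $\hat\beta(\xi)=\langle v_N,\xi\rangle^2/\kappa$. Then $\hat\beta d_N=-v_N$, and

$$\hat\beta(d_N)=\kappa>\tfrac{25}{99}+\tfrac{10}9>\beta(d_N),\qquad \frac{\hat\beta(d_k)}{\beta(d_k)}\le\frac{1.08^2}{1.45\cdot0.99}<1\quad(k<N).\tag{8}$$

The slopes $\mu_0,\dots,\mu_N$ of the vectors $d_0,\dots,d_N$ are strictly increasing. Define

$$\beta_k(\xi)=\beta(\xi)-\varepsilon(\xi_2-\mu_k\xi_1)^2\quad(k<N),\qquad\beta_N(\xi)=\hat\beta(\xi)+\varepsilon(\xi_2-\mu_N\xi_1)^2 .$$

Then $\beta_kd_k=-v_k$ for all $k\le N$. For small $\varepsilon>0$ we have $\beta_N\succ0$, and $\beta_k\succ I$ for $k<N$. By (8) and the order of the slopes, for small $\varepsilon$ the sequence

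$$\beta_N(d_k),\ \beta_{N-1}(d_k),\ \dots,\ \beta_0(d_k),\ \|d_k\|^2$$

increases strictly up to the term $\beta_k(d_k)$ and decreases strictly afterwards. Hence (6) holds with $m=N+2$ for any positive definite extensions of $\beta_N,\dots,\beta_0$ to $K$, taken in this order.

*Extension to $K$.* Let $e_k$ be $v_k/\|v_k\|$ rotated counterclockwise by a right angle. For a vector $y\in Z$ and an operator $R\succ0$ on $Z$, both depending on $k$, put

$$S_k(\xi,z)=\beta_k\big(\xi-\langle y,z\rangle e_k\big)+\langle R^{-1}z,z\rangle .$$

This is a positive definite extension of $\beta_k$. Set $\alpha=\langle e_k,\xi\rangle$ and $\zeta=R\,[Jz+\alpha y]$. Solving the linear system for the step shows that $M_k=I-S_k^{-1}H$ acts by

$$(\xi,z)\longmapsto\big(\xi-\beta_k^{-1}\xi-\langle y,\zeta\rangle e_k,\ z-\zeta\big).$$

In particular $M_kv_k=v_{k+1}$ for every choice of $y$ and $R$, so (i) and (ii) hold.

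Use $(\alpha,z)$ as coordinates on $K/\mathbb Rv_k$. For $k<N$, the induced map to $K/\mathbb Rv_{k+1}$ is

$$\alpha'=\tau_k\alpha-c_k\langle y,\zeta\rangle,\qquad z'=z-\zeta.$$

Here $c_k=\langle e_k,e_{k+1}\rangle>0$. Also $\tau_k=\langle e_{k+1},e_k-\beta_k^{-1}e_k\rangle>0$, because $I-\beta_k^{-1}$ has positive determinant and sends $v_k$ to $v_{k+1}$.

*Choice of the parameters.* A vector $g$ can be sent to $\zeta$ by some $R\succ0$ whenever $\langle g,\zeta\rangle>0$. We claim that three consecutive steps can annihilate any prescribed $(\alpha,z)\ne0$. In each item, $(\alpha,z)$ and $k$ denote the current vector and index.

1. Take $R=I$, with $y=0$ if $\alpha\ne0$ and $y=Jz$ otherwise. Then $\alpha'\ne0$.
2. Fix $\zeta\notin\{0,z\}$ and take $y=t\alpha\zeta$. For large $t$ we have $\langle Jz+\alpha y,\zeta\rangle>0$, so some $R$ produces this $\zeta$. The vector $z'\ne0$ does not depend on $t$, while $|\alpha'|\to\infty$ as $t\to\infty$.
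3. By taking $t$ large in the previous step, we now have $z\ne0$ and $J(z)+\tau_k\alpha^2/c_k>0$. Choose $y$ with $\langle y,z\rangle=\tau_k\alpha/c_k$. Then $\langle Jz+\alpha y,z\rangle>0$, so some $R$ gives $\zeta=z$. Hence $\alpha'=0$ and $z'=0$.

Apply the claim to a nonzero vector in the image of the induced maps composed so far, as long as there is one. Each triple of steps lowers the dimension of that image. The quotient has dimension $N/3$, so the image is zero after at most $N$ steps. Use $y=0$ and $R=I$ in all remaining steps. Then $M$ has range $\mathbb Rv_0$ and eigenvalues $\omega,0,\dots,0$, which proves (iii). □

**Theorem 4** *The following statements hold for Algorithm 1.*

(a) *Some $F\in C^2(\mathbb R^n,\mathbb R^m)$ has a trap if and only if $m\ge3$ and $n\ge m+2$.*

(b) *A pair $(n_+,n_-)$ with $n_-\ge1$ is the signature of a trap of some problem if and only if $n_+\ge2$. In that case every $m\ge3(n_++n_-)-1$ is possible, and so is every $m\ge3$ when $n_+>n_-$.*

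(c) *In each of these cases, and for each $\delta\in(0,1)$, the objectives can be chosen quadratic with the following property. Every sufficiently $C^2$-close problem has a trap at which the starting points whose runs all converge to saddles have lower density greater than $1-\delta$.*

*Proof* By Theorem 1, a trap has $m\ge3$ and $n_+\ge2$. Hence $n-m+1=n_++n_-\ge3$. This proves necessity in (a) and (b).

For sufficiency, take the forms of Lemma 4 or Lemma 5, and append zero forms until there are $m$ of them. For (a), use Lemma 4 with signature $(n-m,1)$. On $\mathbb R^{m-1}\times K$ define

$$f_j(u,v)=u_j+\tfrac m2A_j(v)\quad(j<m),\qquad f_m(u,v)=-\sum_{j<m}u_j+\tfrac m2A_m(v).$$

The origin is a saddle with $\lambda^*=\mathbf 1/m$ and forms $A_j$, and the map $v(\cdot)$ of Section 3 is the coordinate $v$. By Theorem 3, the origin is a trap.

For (c), let $L_t$ fix $v_0$ and multiply $v_0^\perp$ by $t>0$. Every $v\notin v_0^\perp$ belongs to $L_t^{-1}\mathcal C$ for small $t$. By Remark 2, replacing $A_j$ by $A_j\circ L_t$ makes the fraction $\sigma$ tend to one as $t\to0$. Theorem 3(b) completes the proof. □

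*Remark 3* Density one is impossible. By Lemma 2, $\mathcal B(U)$ asymptotically misses the nonempty open cone on which $H(v(x))<0$.

*Remark 4* The runs in Theorem 3 involve $F$ only near $x^*$. The objectives may therefore be changed smoothly so that each equals $\|x\|$ far away. They then have bounded level sets and satisfy the boundedness assumptions on $F$ made in [2].

## 7 Conclusions

The linear constraints that secure descent in the algorithm of [2] can make nondegenerate saddle points attracting. This is possible exactly when $m\ge3$ and $n\ge m+2$, and it then occurs on an open set of problems. Neither a random starting point nor a small perturbation of the objectives guarantees weakly Pareto optimal limits. Taking positive parts of the Hessian matrices, instead of their quadratic forms, preserves descent and removes all traps.

Three questions remain open. Theorems 1 and 2 give density zero at the saddle, and we have not shown that the attracted set has measure zero. The least number of objectives needed for a trap with $2\le n_+\le n_-$ is not determined. Finally, degenerate critical points, including those with a vanishing multiplier, are not covered.

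## References

1. Aeyels, D., Willems, J.L.: Pole assignment for linear time-invariant systems by periodic memoryless output feedback. Automatica **28**, 1159–1168 (1992)
2. Carrizo, G.A., Lotito, P.A., Maciel, M.C.: Trust region globalization strategy for the nonconvex unconstrained multiobjective optimization problem. Math. Program. **159**, 339–369 (2016)
3. Conn, A.R., Gould, N.I.M., Toint, Ph.L.: Trust-Region Methods. SIAM, Philadelphia (2000)
4. Fliege, J., Graña Drummond, L.M., Svaiter, B.F.: Newton's method for multiobjective optimization. SIAM J. Optim. **20**, 602–626 (2009)
5. Gonçalves, M.L.N., Lima, F.S., Prudente, L.F.: Globally convergent Newton-type methods for multiobjective optimization. Comput. Optim. Appl. **83**, 403–434 (2022)
6. Gonçalves, D.S., Gonçalves, M.L.N., Melo, J.G.: A cubic regularization method for multiobjective optimization. arXiv:2506.08181 (2025)
7. Lee, J.D., Panageas, I., Piliouras, G., Simchowitz, M., Jordan, M.I., Recht, B.: First-order methods almost always avoid strict saddle points. Math. Program. **176**, 311–337 (2019)
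8. Liberzon, D.: Switching in Systems and Control. Birkhäuser, Boston (2003)
9. Muşat, A.-A., Boumal, N.: Gradient descent avoids strict saddles with a simple line-search method too. arXiv:2507.13804 (2025)
10. Rieussec, J., Bastin, F.: A numerical study of radius update rules in trust-region algorithms. arXiv:2610.26134 (2026)
11. Schaeffer, H., McCalla, S.G.: Extending the step-size restriction for gradient descent to avoid strict saddle points. arXiv:1908.01753 (2019)
12. Smale, S.: Global analysis and economics I: Pareto optimum and a generalization of Morse theory. In: Peixoto, M.M. (ed.) Dynamical Systems, pp. 531–544. Academic Press, New York (1973)
13. Yuan, Y.: On a subproblem of trust region algorithms for constrained optimization. Math. Program. **47**, 53–63 (1990)
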